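\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\dist}{dist}
\newcommand{\kl}[2]{\KL(#1\Vert #2)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Iterated transport and the persistent homology of stochastic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carlsson and Carlsson attach to a positive $m\times n$ stochastic
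matrix $Q$ a potential $\psi$ on the probability simplex, and a
transport map which condenses its super-level sets while preserving
their topology. The finite complexes built from the condensed sets
come with no bound on their error or size. We obtain complexes with
both bounds by iterating the transport map. Suppose that the entries
of $Q$ lie in $[e^{-B},1]$ after rescaling rows and columns, and
normalize $\psi$ accordingly. For $B,L\geq 1$, a randomized algorithm
builds a nested pair of complexes with $(2B/\epsilon)^{O(BL)}$
simplices, independently of $m$ and $n$, which determines the barcode
of $\psi$ above level $-L$ to within $\epsilon$ in every degree. If
$Q$ is the transition matrix of a reversible continuous time Markov
chain, at any time, no lower bound on its entries is needed. For
stationary probabilities at least $n^{-O(1)}$, $L=O(\log n)$ and fixed
$\epsilon$, the size is then $n^{O(\log n\log\log n)}$. We give
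families of matrices with $e^{\Omega(BL)}$ bars of length at least
$B^{-O(1)}$, and reversible chains with $n^{\Omega(\log n)}$ bars of
constant length, so that both exponents are optimal up to a
logarithmic factor.
\end{abstract}

\section{Introduction}

Much of the data studied in applied topology is described by a
similarity kernel or a random walk, with no useful Euclidean
coordinates. To compute its topology one needs a filtered space which
represents the data, and a finite complex which provably represents
that space. The complex must also be small, although the space may
have one dimension for each data point. This paper supplies such
complexes for the transport shapes of Carlsson and Carlsson.

In \cite{CC23}, those authors posed the problem of determining the
persistent homology of a Gaussian kernel density estimator in high
dimension, and replaced its super-level sets by condensed, homotopy
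equivalent ``shapes.'' In \cite{CC26} they extended the construction
to an arbitrary positive $m\times n$ stochastic matrix $Q=(q_{ij})$
with coefficients $c_i>0$. The density is replaced by the potential
\begin{equation}
\label{eq:psi}
\psi(p)=\log\sum_{i=1}^m c_i\exp(-\kl{p}{q_{i\bullet}})
\end{equation}
on the open probability simplex $\Delta_n^+$. Their main theorem says
that an explicit transport map $T$ is a homotopy equivalence from each
super-level set $\PP(a)=\{\psi\geq a\}$ to a shape $\QQ(a)$.

The shapes were introduced in order to be triangulated, and in
\cite{CC26} this is done by sampling landmarks and forming an alpha
complex. That step has no guarantee. It is not shown that the samples
reach every part of the shape, how many are needed, or that the
complex has the right homology. A grid on the simplex does give a
guarantee, but its size is exponential in $n$. The coresets and
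approximations of \cite{PWZ} concern kernel density estimators on
Euclidean space, and we know of no comparable result for
\eqref{eq:psi}.

In Theorem \ref{thm:main} we show that the relevant dimension is
independent of $m$ and $n$. Suppose that the entries of $Q$ lie in
$[e^{-B},1]$ after rescaling rows and columns, and normalize $\psi$ as
in Section \ref{sec:construction}. Above level $-L$, the potential
then behaves like a function of $O(BL)$ variables. It has no bars in
degrees above $BL$, and for $B,L\geq1$ its barcode is determined to
within $\epsilon$ by a pair of complexes with
$(2B/\epsilon)^{O(BL)}$ simplices. A randomized algorithm builds the
pair in time linear in $mn$ for fixed $B$ and $\epsilon$.

The matrices used in \cite{CC26} are exponentials
$Q=\exp(-t(\Id-P))$, whose entries can be extremely small. In Theorem
\ref{thm:markov} we show that this does not matter when $P$ is
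reversible. The logarithm of every reversible heat kernel satisfies an
averaged triangle inequality with a universal constant, and this lets
us round up the small entries with little effect on the barcode. For
a chain on $n$ states with stationary probabilities at least
$n^{-O(1)}$, and coefficients summing to one, the barcode above level
$-O(\log n)$ can therefore be computed to any fixed accuracy in time
\[
n^{O(\log n\,\log\log n)},
\]
in all degrees and uniformly in $t$. No assumption is made on
dimension, curvature or spectral gap. Theorem \ref{thm:lower} gives
such chains with $n^{\Omega(\log n)}$ bars of constant length. It also
shows that the exponent $BL$ is needed in Theorem \ref{thm:main}, and
that general positive matrices can have exponentially many bars of
inverse polynomial length.

The main idea is to apply the transport map repeatedly. A single
application is not enough, since the covering number of the shape can
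be exponential in a power of $1/\epsilon$ even for $B=L=1$ (Section
\ref{sec:onestep}). However, each further application improves the
resolution by a constant factor while multiplying the number of balls
by only $e^{O(BL)}$. We prove this using a Gibbs sampler whose sample
size doubles at every step. It follows any prescribed orbit of $T$ in
$\PP(-L)$ for $J$ steps with probability at least $e^{-12BLJ}$.

Several ingredients have precedents. Replacing a distribution by a
sample is Maurey's method \cite{Pisier}, applied to games in
\cite{LMM}. Sampling and regularity methods approximate the maximum of
the related mean-field functional of a dense Ising model, in time
exponential in a power of $1/\epsilon$ \cite{JKM}. Gibbs samplers with
a growing number of replicas were used for optimization in \cite{DGR},
and covering successive images of a map is the basic step in the
theory of exponential attractors \cite{EFNT}. Reading the barcode of a
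function from a nested pair of complexes is due to \cite{CGOS}. We
keep the complexes small with the ball-growing decomposition of
\cite{LS}; the same exchange of polylogarithmic distortion for
polynomial size was made for Rips complexes in \cite{CKR}. The use of
complex time in heat kernel estimates follows \cite{Davies,CS}.

Our results are worst-case bounds with large constants, and we make no
claim about practical running times. A logarithmic factor remains
between the upper and lower exponents. The stochastic neighbors walk
of \cite{CC26} need not be reversible, and Theorem \ref{thm:markov}
covers it only after its edge weights are symmetrized. Theorem
\ref{thm:main} applies to its exponential without change, with the
corresponding value of $B$.

Section \ref{sec:construction} states the two main theorems, which are
proved in Sections \ref{sec:proof} and \ref{sec:markov}. Section
\ref{sec:examples} contains the examples and lower bounds.

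\section{Iterated transport construction}
\label{sec:construction}

Let $\Delta_n$ be the closed probability simplex and $\norm{\cdot}$
the $\ell^1$ norm. As in \cite{CC26}, $[a_j]$ denotes a nonnegative
vector divided by the sum of its entries. The letter $C$ denotes
absolute constants. We begin with the parameters which control the
size of our complexes.

\begin{defn}
\label{def:gauge}
A \emph{gauge} for $(Q,c)$ is a factorization
\begin{equation}
\label{eq:gauge}
c_iq_{ij}=Z\alpha_i\beta_j\exp(-E_{ij}),
\end{equation}
with $Z>0$, $\alpha\in\Delta_m^+$, $\beta\in\Delta_n^+$ and
$E_{ij}\geq 0$. It has \emph{width} $B$ if $E_{ij}\leq B$ for all
$i,j$. It is $\kappa$-\emph{transitive}, where $\kappa\geq1$, if for
all $i,j$ we have
\begin{equation}
\label{eq:transitive}
\sum_{k,l}\alpha_k\beta_l\exp(-E_{il}-E_{kl}-E_{kj})
\leq\exp(-E_{ij}/\kappa).
\end{equation}
\end{defn}

Every $(Q,c)$ has a gauge of width $\log(1/\min q_{ij})$, given by
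$\alpha=[c_i]$, $\beta=[\max_k q_{kj}]$ and
$E_{ij}=\log(\max_kq_{kj}/q_{ij})$. If $E_{ij}=d(x_i,y_j)^2$ for
points in any metric space, then the gauge is $3$-transitive, because
$E_{ij}\leq3(E_{il}+E_{kl}+E_{kj})$.

Dividing $c$ by $Z$ subtracts $\log Z$ from $\psi$, and we call a
gauge \emph{normalized} if $Z=1$. In that case \eqref{eq:psi} becomes
\begin{equation}
\label{eq:psigauge}
\psi(p)=-\kl{p}{\beta}+\log\sum_i\alpha_i e^{-(Ep)_i}\leq 0.
\end{equation}
The transport map of \cite{CC26} is $T=V\circ U$, where
\begin{equation}
\label{eq:UV}
U(p)=\big[\alpha_ie^{-(Ep)_i}\big]_{i=1}^m,\qquad
V(u)=\big[\beta_je^{-(E^{\top}u)_j}\big]_{j=1}^n.
\end{equation}
These formulas extend $\psi$ and $T$ continuously to $\Delta_n$. The
super-level sets and shapes are
\[
\PP(a)=\{p\in\Delta_n^+:\psi(p)\geq a\},\qquad
\QQ(a)=\{T(p):\psi(p)+\kl{p}{T(p)}\geq a\}.
\]
They have the same persistent homology by \cite[Theorem 1]{CC26}. We
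work with $\PP(a)$, and our proofs do not use that theorem.

Our persistence modules have structure maps
$\mathcal M(a)\to\mathcal M(a')$ for $a'\leq a$. Two of them are
$\epsilon$-\emph{interleaved} if there are natural maps
$\mathcal M(a)\to\mathcal N(a-\epsilon)$ and
$\mathcal N(a)\to\mathcal M(a-\epsilon)$ whose composites are
structure maps. The part of a module \emph{above} $-L$ is obtained by
replacing $\mathcal M(a)$ by zero for $a<-L$, which cuts off its bars
at $-L$. To interleave two modules above $-L$, it suffices to define
the maps and check the identities when all levels involved are at
least $-L$.

\begin{defn}
\label{def:model}
Let $X\subset X'$ be finite simplicial complexes with a real weight on
each vertex, and let $X(a)\subset X'(a)$ be the full subcomplexes on
the vertices of weight at least $a$. The pair is an
$(L,\epsilon)$-\emph{model} for $\psi$ if, for every coefficient
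group, the module
\[
\II(a)=\im\big(H_*(X(a))\to H_*(X'(a))\big)
\]
is $\epsilon$-interleaved with $H_*(\PP(a))$ above $-L$. Its
\emph{size} is the number of simplices of $X'$.
\end{defn}

Over a field, the barcode of $\II$ can be computed in time cubic in
the size \cite{CEHM}. By Lemma \ref{lem:basic} below, $H_*(\PP(a))$ is
the persistent homology of a continuous function on a compact
polytope. It is therefore q-tame and has a barcode, and an
$\epsilon$-interleaving of q-tame modules implies that their barcodes
are within bottleneck distance $\epsilon$ \cite{CdSGO}.

A model also gives exact integral homology. Suppose that
$a-3\epsilon\geq-L$ and that the inclusions
$\PP(a+\epsilon)\subset\PP(a-\epsilon)\subset\PP(a-3\epsilon)$ induce
isomorphisms. Then in
$\II(a)\to H_*(\PP(a-\epsilon))\to\II(a-2\epsilon)$ the first map is
onto and the second is injective. Hence $H_*(\PP(a-\epsilon))$ is
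isomorphic to the image of $H_*(X(a))$ in $H_*(X'(a-2\epsilon))$.

We can now state the theorems. The algorithms receive the gauge as
input. Real arithmetic, comparisons, $\exp$, $\log$ and drawing a
uniform random number each count as one operation.

\begin{thm}
\label{thm:main}
Suppose that $(Q,c)$ has a normalized gauge of width $B\geq1$. Let
$1\leq L\leq 2B$ and $0<\epsilon\leq1$.
\begin{enumerate}
\item \label{item:cover}
For every $J\geq1$, the set $T^J(\PP(-L))$ is covered by at most
$e^{12BLJ}$ balls of radius $4\sqrt{BL}\,2^{-J/2}$.
\item \label{item:model}
There is an $(L,\epsilon)$-model for $\psi$ of size at most
$S=(2B/\epsilon)^{CBL}$. A randomized algorithm finds one with
probability at least $0.99$, using at most $mnS$ operations.
\item \label{item:vanish}
For every $a<0$, the set $\{p\in\Delta_n^+:\psi(p)>a\}$ has no
homology in degrees greater than $B|a|$. In particular, all bars of
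positive length above $-L$ have degree at most $BL$.
\end{enumerate}
\end{thm}

The set $\PP(a)$ is contractible for $a\leq-2B$ by Lemma
\ref{lem:basic}, so the choice $L=2B$ gives the entire barcode. For
example, if all entries of $Q$ are at least $n^{-O(1)}$, then for
fixed $\epsilon$ the entire barcode has a model of size
$n^{O(\log n\log\log n)}$. The second theorem makes no assumption on
the width.

\begin{thm}
\label{thm:markov}
Let $L\geq1$ and $0<\epsilon\leq1$.
\begin{enumerate}
\item \label{item:transitive}
Suppose that $(Q,c)$ has a normalized $\kappa$-transitive gauge. Then
item \ref{item:model} of Theorem \ref{thm:main} holds with
$B=\kappa(L+\log(2/\epsilon))$. All bars above $-L$ of length greater
than $\epsilon$ have degree at most $CBL$.
\item \label{item:reversible}
Let $P$ be an irreducible transition matrix on $n$ states which is
reversible with stationary distribution $\pi$. Let
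$Q=P(t)=\exp(-t(\Id-P))$ for any $t>0$, and let $c\in\Delta_n^+$.
Choose
\begin{equation}
\label{eq:Z}
Z\geq\max_i\frac{c_i}{\pi_i}\cdot\max_i\frac{P(t/4)_{ii}}{\pi_i},
\qquad \ell=L+\log(2Z/\epsilon).
\end{equation}
Then the potential \eqref{eq:psi} has an $(L,\epsilon)$-model of size
at most $S=(2\ell/\epsilon)^{C\ell^2}$. Given $Q,c,\pi,Z$, one can be
found with probability at least $0.99$ in $n^2S$ operations. All bars
above $-L$ of length greater than $\epsilon$ have degree at most
$C\ell^2$.
\end{enumerate}
\end{thm}

One may always take $Z=(\min_i\pi_i)^{-2}$, which gives the
quasi-polynomial bound in the introduction. For $c=\pi$, the number of
states enters the size only through the normalized return
probabilities $P(t/4)_{ii}/\pi_i$. The range $L=O(\log n)$ is the one
in which the data lies: we have $\psi(q_{i\bullet})\geq\log c_i$, so
for uniform $c$ every row of $Q$ belongs to $\PP(-\log n)$.

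\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Fix a normalized gauge of width $B$. We use Pinsker's inequality
$\norm{p-q}^2\leq2\kl{p}{q}$, and the chain rule and data processing
inequality for the divergence \cite{CT}. We also use the Gibbs
identity, valid for any vector $g$,
\begin{equation}
\label{eq:gibbs}
\kl{u}{\alpha}+u\cdot g
=\kl{u}{[\alpha_ie^{-g_i}]}-\log\sum_i\alpha_ie^{-g_i}.
\end{equation}

\subsection{Transport as alternating maximization}

Define the mean-field functional
\begin{equation}
\label{eq:Psi}
\Psi(u,p)=-\kl{u}{\alpha}-\kl{p}{\beta}-u^{\top}Ep
\end{equation}
on $\Delta_m\times\Delta_n$, and let $\FF(a)=\{\Psi\geq a\}$. The
function $\Psi$ is concave in each variable separately. By
\eqref{eq:gibbs}, it is maximized in $u$ at $U(p)$, with value
$\psi(p)$, and in $p$ at $V(u)$. Thus $T$ is one round of alternating
maximization. Let
\[
\CC=\{p\in\Delta_n:e^{-B}\leq p_j/\beta_j\leq e^B\mbox{ for all }j\},
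\qquad \CC(a)=\CC\cap\PP(a).
\]

\begin{lemma}
\label{lem:basic}
For $p\in\Delta_n$ we have $\psi\geq\psi(p)$ on the segment from $p$
to $T(p)$. The polytope $\CC$ contains the image of $V$, and on $\CC$
the function $\psi$ is $2B$-Lipschitz and at least $-2B$. The
filtrations $\CC(a)$, $\PP(a)$ and $\FF(a)$ are related by homotopy
equivalences which commute with inclusions.
\end{lemma}

\begin{proof}
Let $u=U(p)$. The concave function $\Psi(u,\cdot)$ equals $\psi(p)$ at
$p$, is maximal at $T(p)$, and is bounded above by $\psi$. This proves
the first statement.

The inclusion $V(\Delta_m)\subset\CC$ follows from
$0\leq E_{ij}\leq B$. On $\CC$, each of the two terms of
\eqref{eq:psigauge} is at least $-B$. The $j$th partial derivative of
that expression is $-1-\log(p_j/\beta_j)-(E^{\top}U(p))_j$. The
constant $-1$ contributes nothing along the simplex, and the rest has
absolute value at most $2B$.

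Finally, consider
$\CC(a)\subset\PP(a)\subset\{p\in\Delta_n:\psi(p)\geq a\}$. The map
$T$ sends all three sets into the smallest, and the straight-line
homotopy from the identity to $T$ preserves each of them. So the
inclusions are homotopy equivalences. The projection from $\FF(a)$ to
the largest set has the section $p\mapsto(U(p),p)$, and $\FF(a)$
retracts onto this section along straight lines in $u$.
\end{proof}

\subsection{Proof of the covering bound}

We first estimate the error made by applying $U$ to a sample.

\begin{lemma}
\label{lem:onestep}
Let $p\in\Delta_n$ satisfy
$z=\sum_i\alpha_ie^{-(Ep)_i}\geq e^{-L}$, and let $\hat p$ be the
empirical distribution of $M$ independent draws from $p$. Then
\[
\EE\,\kl{U(p)}{U(\hat p)}\leq\frac{BL}{2M}.
\]
The same holds for $V$, with rows and columns exchanged.
\end{lemma}

\begin{proof}
Write $u=U(p)$, $g=Ep$ and $\hat g=E\hat p$. Then
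\[
\kl{u}{U(\hat p)}=\sum_iu_i(\hat g_i-g_i)
+\log\sum_iu_ie^{g_i-\hat g_i},
\]
and the first sum has mean zero. Since $e^{-x}\leq1-x+x^2/2$ for
$x\geq0$, and $E_{ij}^2\leq BE_{ij}$, we have
\[
\EE\,e^{-\hat g_i}=\Big(\sum_jp_je^{-E_{ij}/M}\Big)^M
\leq\exp\Big(-g_i+\frac{Bg_i}{2M}\Big).
\]
The left side is also at most one. Hence
$\EE\,e^{g_i-\hat g_i}\leq e^{\lambda g_i}$ for
$\lambda=\min(1,B/(2M))$. Applying Jensen's inequality to $\log x$ and
then to $x^\lambda$ gives
\[
\EE\,\kl{u}{U(\hat p)}\leq\log\sum_iu_ie^{\lambda g_i}
\leq\lambda\log\sum_iu_ie^{g_i}=\lambda\log(1/z)\leq\frac{BL}{2M}.
\qedhere
\]
\end{proof}

Thus $M$ draws from one distribution predict the next one so well that
$2M$ draws from the prediction differ from true draws by a total
divergence of at most $BL$, whatever the value of $M$. This suggests
the following sampler.

\begin{defn}
\label{def:run}
A \emph{run} of length $J$ from $y\in\CC$, with initial sample size
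$M$, is defined as follows. Put $v_0=y$. For $k=0,\ldots,2J-1$, let
$\hat v_k$ be the empirical distribution of $2^kM$ independent draws
from $v_k$. Put $v_{k+1}=U(\hat v_k)$ for even $k$, and
$v_{k+1}=V(\hat v_k)$ for odd $k$. The output is the sequence
$y_s=v_{2s}\in\CC$ for $0\leq s\leq J$.
\end{defn}

\begin{lemma}
\label{lem:shadow}
Let $p\in\PP(-L)$ satisfy $M\kl{p}{y}\leq4BL$. With probability at
least $e^{-12BLJ}$, the run satisfies
\begin{equation}
\label{eq:shadow}
\norm{y_s-T^s(p)}\leq2\sqrt{\frac{BL}{2^sM}}
\qquad\mbox{for all }1\leq s\leq J.
\end{equation}
\end{lemma}

\begin{proof}
Let $w_0=p$, $w_1=U(w_0)$, $w_2=V(w_1)$ and so on, so that
$w_{2s}=T^s(p)$. The values of $\Psi$ on consecutive pairs start at
$\psi(p)\geq-L$ and do not decrease. For even $k$ this gives
\[
\log\sum_i\alpha_ie^{-(Ew_k)_i}=\Psi(w_{k+1},w_k)+\kl{w_k}{\beta}\geq-L,
\]
and similarly for odd $k$. So Lemma \ref{lem:onestep} applies to every
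$w_k$.

Let $\Prob$ be the joint law of all the draws in the run. Let
$\Prob^*$ be the law under which all draws are independent, and those
at stage $k$ have distribution $w_k$. Under both laws, the $v_k$ are
computed from the draws by the same formulas. Lemma \ref{lem:onestep}
gives
\begin{equation}
\label{eq:stage}
\EE^*\kl{w_k}{v_k}\leq\frac{BL}{2^kM}\qquad(1\leq k\leq2J).
\end{equation}
By the chain rule,
\[
\kl{\Prob^*}{\Prob}=\sum_{k=0}^{2J-1}2^kM\,\EE^*\kl{w_k}{v_k}
\leq4BL+(2J-1)BL\leq5BLJ.
\]
By \eqref{eq:stage} and Pinsker's inequality,
\[
\EE^*\sum_{s=1}^J2^s\norm{y_s-T^s(p)}^2
\leq\sum_{s\geq1}2^s\frac{2BL}{4^sM}=\frac{2BL}{M}.
\]
Markov's inequality shows that the event $A$ in \eqref{eq:shadow} has
$\Prob^*(A)\geq1/2$. Data processing, applied to the indicator of $A$,
gives
\[
\kl{\Prob^*}{\Prob}\geq\Prob^*(A)\log(1/\Prob(A))-\log2.
\]
Therefore $\log(1/\Prob(A))\leq10BLJ+2\log2\leq12BLJ$.
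\end{proof}

The run does not depend on $p$. This is what turns the lemma into a
covering statement.

\begin{lemma}
\label{lem:net}
Let $A$ be a subset of a metric space. Let $y$ be a random point such
that for each $x\in A$ we have $d(x,y)\leq r$ with probability at
least $\theta>0$. Then $A$ is covered by at most $1/\theta$ balls of
radius $2r$. Except with probability $\theta^{-1}e^{-\theta N}$, it is
also covered by the balls of radius $3r$ about $N$ independent copies
of $y$.
\end{lemma}

\begin{proof}
Points of $A$ at pairwise distance greater than $2r$ have disjoint
$r$-balls, so there are at most $1/\theta$ of them. Take a maximal
such set. Every point of $A$ is within $2r$ of it, and each of its
$r$-balls is missed by all $N$ copies with probability at most
$e^{-\theta N}$.
\end{proof}

By \eqref{eq:psigauge}, every $p\in\PP(-L)$ has
$\kl{p}{\beta}\leq L$. So Lemma \ref{lem:shadow} applies to all such
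$p$ with $y=\beta$ and $M=1$. Item \ref{item:cover} of Theorem
\ref{thm:main} follows by applying Lemma \ref{lem:net} to the endpoint
$y_J$.

\subsection{Proof of the interleaving}

The nerve of a cover by $N$ balls can have exponentially many
simplices. The next lemma, based on the decomposition of \cite{LS},
avoids this at the cost of a factor $O(\log N)$ in the radius. For
$Y\subset\CC$, write $Y^r$ for the set of points of $\CC$ within
distance $r$ of $Y$.

\begin{lemma}
\label{lem:sparse}
Let $Y\subset\CC$ have at most $N$ points, let $r>0$, and put
$\rho=6r(1+\log_2N)$. There are subsets $\sigma_y\subset Y$ for
$y\in Y$, computable in polynomial time from the pairwise distances,
and a continuous map $\varphi$ from $Y^r$ to the abstract simplex with
vertex set $Y$, such that
\begin{enumerate}
\item $\sigma_y$ has at most $1+\log_2N$ points, all within $\rho$ of
$y$;
\item if $\norm{p-y}\leq r$, then $\varphi(p)$ lies in the face
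spanned by $\sigma_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
We partition $Y$ into clusters in rounds. At the start of a round, all
unclustered points are active. Choose an active point $z$, let $A_k$
be the set of active points within $6rk$ of $z$, and take the least
$k\geq0$ with $|A_{k+1}|\leq2|A_k|$. Then $|A_k|\geq2^k$, so
$k\leq\log_2N$. Make $A_k$ a cluster with center $z$, deactivate
$A_{k+1}$, and repeat until no point is active.

Each round clusters at least half of the remaining points, so there
are at most $1+\log_2N$ rounds. Two clusters from the same round are
more than $6r$ apart. Let $\sigma_y$ consist of the centers of the
clusters within distance $3r$ of $y$. There is at most one from each
round, and each center is within $3r+6r\log_2N\leq\rho$ of $y$.

Let $\varphi(p)$ give the center of each cluster $A$ a weight
proportional to $\max(0,2r-\dist(p,A))$. If $\norm{p-y}\leq r$, then
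the cluster containing $y$ has positive weight, and every cluster of
positive weight is within $3r$ of $y$.
\end{proof}

We now describe the algorithm. The first step gives landmarks which
carry all the homology. The second gives further landmarks, which fill
in the spurious cycles among the first. Let $J$ be an integer to be
chosen below, and put
\[
\theta=e^{-12BLJ},\quad N=\lceil\theta^{-2}\rceil,\quad
r=6\sqrt{BL}\,2^{-J/2},\quad\rho=6r(1+\log_2N),
\]
\[
M=\lceil1/\rho\rceil,\quad N'=N^2(JM+1),\quad
r'=7\sqrt{BL\rho},\quad\rho'=6r'(1+\log_2N').
\]
Then $\log N'\leq CBLJ$, and so
\[
\rho\leq C(BL)^{3/2}J\,2^{-J/2},\qquad
\rho'\leq C(BL)^{9/4}J^{3/2}\,2^{-J/4}.
\]
Since $L\leq2B$, we can choose $J\leq C\log(2B/\epsilon)$ so that
$\rho\leq1$ and $\eta:=4B\rho'\leq\epsilon$. We then have
$r\leq\rho\leq r'\leq\rho'$.

\medskip
\noindent{\bf Step 1.} Perform $N$ runs of length $J$ from $\beta$
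with initial sample size $1$. Let $Y$ be the set of their endpoints.

\noindent{\bf Step 2.} From each $y\in Y$, perform $N$ runs of length
$J$ with initial sample size $M$. Divide every segment
$[y_s,y_{s+1}]$ of these runs into $M$ equal parts. Let $Y'$ be the
set of all division points, including endpoints. Then $Y\subset Y'$
and $|Y'|\leq N'$.

\noindent{\bf Step 3.} Apply Lemma \ref{lem:sparse} to $(Y,r)$ and to
$(Y',r')$, obtaining $\sigma_y,\varphi$ and $\sigma'_y,\varphi'$.
Regard the two vertex sets as disjoint. Let $X$ be generated by the
simplices $\sigma_y$. Let $X'$ be generated by the $\sigma'_y$ for
$y\in Y'$ and the $\sigma_y\sqcup\sigma'_y$ for $y\in Y$. The weight
of a vertex is the value of $\psi$ at that point.
\medskip

\begin{proof}[Proof of item \ref{item:model} of Theorem \ref{thm:main}]
The complex $X'$ is generated by at most $N'$ simplices, each with at
most $(2N)(2N')$ faces. Its size is therefore at most $e^{CBLJ}$. Each
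run uses at most $4^JM$ draws and $2J$ multiplications by $E$ or
$E^{\top}$, so the algorithm takes at most $mn\,e^{CBLJ}$ operations.
These are the required bounds.

We claim that with probability at least $0.99$ the following hold.
\begin{enumerate}
\item[(a)] $T^J(\CC(-L))\subset Y^r$.
\item[(b)] For each $p\in\CC(-L)\cap Y^\rho$, the broken line
$\gamma_p$ through $p,T(p),\ldots,T^J(p)$ lies in $(Y')^{r'}$.
\end{enumerate}
For (a) we use Lemmas \ref{lem:shadow} and \ref{lem:net} as before.
For (b), condition on $Y$ and fix $y\in Y$. If $p\in\CC$ and
$\norm{p-y}\leq\rho$, then
\[
\kl{p}{y}\leq\kl{p}{y}+\kl{y}{p}
=\sum_j(p_j-y_j)\log(p_j/y_j)\leq2B\rho.
\]
As $M\leq2/\rho$, Lemma \ref{lem:shadow} applies to every such $p$ in
$\CC(-L)$. Use Lemma \ref{lem:net} on the sequences
$(T^s(p))_{s=0}^J$, with the maximum metric and radius
$2\sqrt{BL\rho}$. Outside the exceptional event, each such $p$ has a
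run with $\norm{y_s-T^s(p)}\leq6\sqrt{BL\rho}$ for all $s$. The same
bound holds between corresponding points of the two broken lines, and
each point on the broken line of the run is within $1/M\leq\rho$ of
$Y'$. This gives (b). We used Lemma \ref{lem:net} at most $N+1$ times,
so the total failure probability is at most
$3\theta^{-3}e^{-1/\theta}<0.01$, since $\theta\leq e^{-12}$.

Assume (a) and (b), and identify complexes with their realizations.
Let $\iota:X'\to\CC$ send each vertex to its point of $\CC$ and be
linear on simplices. The image of a simplex has diameter at most
$2\rho'$. Every vertex in the support of $\varphi(p)$ or $\varphi'(p)$
is within $2\rho'$ of $p$. Since $\psi$ is $2B$-Lipschitz on $\CC$, we
get
\begin{equation}
\label{eq:levels}
\iota(X'(a))\subset\CC(a-\eta),\quad
\varphi(p)\in X(\psi(p)-\eta),\quad
\varphi'(p)\in X'(\psi(p)-\eta)
\end{equation}
wherever the maps are defined. By (a) we have a map
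\[
f=\varphi\circ T^J:\CC(a)\to X(a-\eta)\qquad(a\geq-L).
\]
Neither $f$ nor $\iota$ depends on $a$. They therefore induce natural
maps $H_*(\CC(a))\to\II(a-\eta)$ and $\II(a)\to H_*(\CC(a-\eta))$. It
remains to identify the two composites.

First, $\iota f:\CC(a)\to\CC(a-2\eta)$ is homotopic to the inclusion.
Move $p$ along $\gamma_p$, which lies in $\CC(a)$ by Lemma
\ref{lem:basic}. Then move along the segment from $T^J(p)$ to
$\iota f(p)$, which has length at most $2\rho'$.

Second, suppose that $a-\eta\geq-L$. We show that
$f\iota:X(a)\to X'(a-2\eta)$ is homotopic to the inclusion. Let
$\xi\in X(a)$ lie in the simplex $\sigma_y$, and put $p=\iota(\xi)$,
so that $p\in\CC(a-\eta)$ and $\norm{p-y}\leq\rho\leq r'$. The
homotopy has three parts.
\begin{itemize}
\item Move linearly from $\xi$ to $\varphi'(p)$. Both points lie in
$\sigma_y\sqcup\sigma'_y$.
\item Follow $\varphi'\circ\gamma_p$ to $\varphi'(T^J(p))$. This is
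defined by (b).
\item Move linearly to $\varphi(T^J(p))=f\iota(\xi)$. By (a), some
$z\in Y$ is within $r$ of $T^J(p)$, and both points lie in
$\sigma_z\sqcup\sigma'_z$.
\end{itemize}
These paths do not depend on the choices of $y$ and $z$, and they vary
continuously with $\xi$. They stay in $X'(a-2\eta)$ by
\eqref{eq:levels}. Every class in $\II(a)$ comes from $X(a)$, so the
second composite is also a structure map. Since $\eta\leq\epsilon$ and
$H_*(\CC(a))\cong H_*(\PP(a))$ naturally, the pair is an
$(L,\epsilon)$-model.
\end{proof}

\subsection{Proof of the vanishing statement}

Let $\Omega=\{p\in\Delta_n^+:\psi(p)>a\}$. Fix $p\in\Omega$, put
$u=U(p)$, and write a tangent vector as $(p_j\xi_j)$ with
$\sum_jp_j\xi_j=0$. By \eqref{eq:psigauge}, the Hessian of $\psi$ on
this vector is
\begin{equation}
\label{eq:hessian}
-\sum_jp_j\xi_j^2+\Var_{i\sim u}\Big(\sum_jE_{ij}p_j\xi_j\Big).
\end{equation}
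The variance is at most the second moment. So its trace, relative to
the inner product $\sum_jp_j\xi_j^2$, is at most
\[
\sum_{i,j}u_ip_jE_{ij}^2\leq B\,u^{\top}Ep\leq-B\Psi(u,p)\leq B|a|.
\]
The variance form thus has at most $B|a|$ eigenvalues which are one or
more. It follows that the Hessian is negative definite on a subspace
of codimension at most $B|a|$.

Let $A\subset\Omega$ be compact. Put
$g=\psi+\delta\sum_j\log p_j+\lambda$, where $\delta>0$ is small and
$\lambda$ is a small linear function which is negative on the simplex.
Then $g\leq\psi$, and $g>a$ on $A$. By Sard's theorem we may choose
$\lambda$ so that $g$ is a Morse function. Take a regular value $a'$
with $a<a'<\min_Ag$. The set $\{g\geq a'\}$ is compact and lies
between $A$ and $\Omega$. Since $g-\psi$ is concave, each critical
point of $-g$ in this set has index at most $B|a|$. By Morse theory
\cite{Milnor}, the set has the homotopy type of a CW complex of
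dimension at most $B|a|$. Every cycle has compact support, so every
cycle in $\Omega$ of higher degree is a boundary.

For $a_1>a\geq-L$, the inclusion $\PP(a_1)\subset\PP(a)$ factors
through $\Omega$. This gives the statement about bars, and completes
the proof of Theorem \ref{thm:main}. \qed

\section{Matrix exponentials}
\label{sec:markov}

We now prove Theorem \ref{thm:markov}. We first show that a transitive
gauge can be truncated, and then that reversible chains have
transitive gauges.

\subsection{Rounding up small entries}

\begin{lemma}
\label{lem:truncate}
Consider a normalized $\kappa$-transitive gauge. For $L\geq1$ and
$0<\epsilon\leq1$, put
\[
\tau=2L+2+\log(16/\epsilon),\qquad B'=3\kappa\tau,\qquad
E'_{ij}=\min(E_{ij},B').
\]
Let $\psi'$ be given by \eqref{eq:psigauge} with $E'$ in place of $E$.
Then the persistent homology modules of $\psi$ and $\psi'$ are
$\epsilon/2$-interleaved above $-L$.
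\end{lemma}

\begin{proof}
Let $\FF^\circ(a)$ consist of those $(u,p)\in\FF(a)$ for which
$E_{ij}<B'$ whenever $u_ip_j>0$. This set is the same for $E$ and
$E'$. By Lemma \ref{lem:basic}, it suffices to show for each of the
two matrices that the homology of $\FF^\circ$ is
$\epsilon/4$-interleaved with that of $\FF$ above $-L$.

Passing from $E$ to $E'$, each exponential on the left of
\eqref{eq:transitive} is either unchanged or at most $e^{-B'}$. So
both matrices satisfy \eqref{eq:transitive} with an extra factor of
$2$ on the right. We use only this weaker inequality, and write $E$
for either matrix.

Let $\chi$ be a continuous function which equals $1$ on
$(-\infty,\tau]$, equals $0$ on $[\tau+1,\infty)$, and is linear in
between. For $(u,p)\in\FF(-L-1)$, put
\[
g=Ep,\qquad\tilde u=[u_i\chi(g_i)],\qquad x=1-\sum_iu_i\chi(g_i).
\]
Write $G(v)=\kl{v}{\alpha}+v\cdot g$, so that $G(u)\leq L+1$. Markov's
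inequality gives $x\leq(L+1)/\tau\leq1/2$, so $\tilde u$ is defined
and continuous in $(u,p)$. We claim that
\begin{equation}
\label{eq:loss}
\Psi(\tilde u,p)\geq\Psi(u,p)-\epsilon/8.
\end{equation}
We may assume $x>0$. Then $u=(1-x)\tilde u+xu'$, where $u'$ is
supported on $\{g_i>\tau\}$, and so $G(u')\geq\tau$. The entropy of
this mixture exceeds the weighted mean of the two entropies by at most
$\ent(x)=-x\log x-(1-x)\log(1-x)$. Hence
$G(u)\geq(1-x)G(\tilde u)+x\tau-\ent(x)$, and
\[
(1-x)\big(G(\tilde u)-G(u)\big)\leq x(L+1-\tau)+\ent(x)
\leq\log(1+e^{L+1-\tau})\leq\epsilon/16.
\]
This proves \eqref{eq:loss}.

Now let $(u,p)\in\FF(a)$ with $a\geq-L$. Form $\tilde u$, and then
apply the same operation in the other variable, putting
$\tilde p=[p_j\chi((E^{\top}\tilde u)_j)]$. Then
$(\tilde u,\tilde p)\in\FF(a-\epsilon/4)$. Suppose that
$\tilde u_i\tilde p_j>0$. Apply \eqref{eq:gibbs} to the sum in
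\eqref{eq:transitive}, with the test distribution $\tilde u_kp_l$ on
pairs $(k,l)$. This gives
\[
\frac{E_{ij}}{\kappa}-\log2
\leq-\Psi(\tilde u,p)+(Ep)_i+(E^{\top}\tilde u)_j\leq L+1+2(\tau+1).
\]
Since $\tau>L+4$, we get $E_{ij}<B'$. So
$(u,p)\mapsto(\tilde u,\tilde p)$ maps $\FF(a)$ to
$\FF^\circ(a-\epsilon/4)$.

Move linearly from $(u,p)$ to $(\tilde u,p)$ and then to
$(\tilde u,\tilde p)$. By concavity in each variable, this homotopy
stays in $\FF(a-\epsilon/4)$. It never leaves the supports of $u$ and
$p$, so it carries $\FF^\circ(a)$ within $\FF^\circ(a-\epsilon/4)$.
The map and the inclusion therefore give the required interleaving.
\end{proof}

With $B=\kappa(L+\log(2/\epsilon))$ we have $L\leq B'\leq21B$. An
$(L,\epsilon/2)$-model for $\psi'$ is an $(L,\epsilon)$-model for
$\psi$, and each bar of $\psi$ above $-L$ of length greater than
$\epsilon$ is matched to a bar of $\psi'$. So item
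\ref{item:transitive} of Theorem \ref{thm:markov} follows from Theorem
\ref{thm:main} applied to $E'$.

\subsection{Reversible chains}

Let $P$ be as in item \ref{item:reversible} of Theorem
\ref{thm:markov}. Its heat kernel $h_s(i,j)=P(s)_{ij}/\pi_j$ is
positive and symmetric. Put $R=\max_ih_{t/4}(i,i)$. The following
lemma says that a transition which is very unlikely at time $t$ is
still unlikely at time $3t$.

\begin{lemma}
\label{lem:harnack}
We have $R\geq1$ and $h_t\leq R$. There is an absolute constant
$\omega\in(0,1)$ such that
\[
h_{3t}(i,j)\leq R\,h_t(i,j)^{\omega/2}\qquad\mbox{for all }i,j.
\]
\end{lemma}

\begin{proof}
Let $f_k$ be a real orthonormal basis of $L^2(\pi)$ consisting of
eigenvectors of $\Id-P$, with eigenvalues $\lambda_k\geq0$, where
$f_0=1$ and $\lambda_0=0$. The formula
$h_z(i,j)=\sum_ke^{-\lambda_kz}f_k(i)f_k(j)$ shows that $R\geq1$, and
extends the kernel to complex $z$. By the Cauchy-Schwarz inequality,
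\begin{equation}
\label{eq:halfplane}
|h_z(i,j)|\leq R\qquad(\operatorname{Re}z\geq t/4).
\end{equation}

Fix $i,j$ and let $t/2\leq s\leq t$. Put $f=h_{s/2}(i,\cdot)$,
$g=h_{s/2}(j,\cdot)$ and $w=\min(f,g)$. Both $f$ and $g$ take values
in $[0,R]$. With inner products in $L^2(\pi)$, we have
\[
h_s(i,j)=\langle f,g\rangle\leq R\langle w,1\rangle,
\]
\[
h_t(i,j)=\langle f,P(t-s)g\rangle\geq\langle w,P(t-s)w\rangle
\geq\langle w,1\rangle^2.
\]
The last inequality keeps only the term $k=0$ of the spectral
expansion. Thus $h_s(i,j)\leq R\delta$ on $[t/2,t]$, where
$\delta=h_t(i,j)^{1/2}$.

If $\delta\geq1$, the lemma follows from \eqref{eq:halfplane}.
Otherwise consider $F(z)=h_{tz}(i,j)/R$ on the slit half-plane
$\{\operatorname{Re}z>1/4\}\setminus[1/2,1]$. It is holomorphic and
bounded by $1$, with boundary values at most $\delta$ on the slit. The
two-constants theorem \cite[Section 4.3]{Ransford} says that such a
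function satisfies $|F(3)|\leq\delta^\omega$, where $\omega$ is the
harmonic measure of the slit as seen from the point $3$. This number
lies in $(0,1)$ and does not depend on the chain.
\end{proof}

We can now finish the proof of Theorem \ref{thm:markov}. Let
$A=\max_ic_i/\pi_i\geq1$, so that $Z\geq AR$ by \eqref{eq:Z}. Put
\[
\alpha=c,\qquad\beta=\pi,\qquad\exp(-E_{ij})=h_t(i,j)/Z.
\]
This is a gauge, since $h_t\leq Z$. By the symmetry of $h_t$ and the
semigroup law, the left side of \eqref{eq:transitive} is at most
\[
AZ^{-3}h_{3t}(i,j)\leq Z^{-2}h_t(i,j)^{\omega/2}
\leq\exp(-\omega E_{ij}/2).
\]
So the gauge is $(2/\omega)$-transitive. Its normalized potential is
$\psi-\log Z$. Item \ref{item:reversible} follows by applying item
\ref{item:transitive} with $L+\log Z$ in place of $L$, and adding
$\log Z$ to the vertex weights. \qed

\section{Examples}
\label{sec:examples}

The examples in this section show how far the bounds can be improved.

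\begin{thm}
\label{thm:lower}
Let $b\geq1$ be an integer and $w\geq2$ an even integer.
\begin{enumerate}
\item \label{item:manybars}
For $B\geq4b(w+2\log b+9)$, there is a pair $(Q,c)$ with $m=n=b2^w$
and a normalized gauge of width $B$, whose potential has at least
$2^{bw^2/4}$ bars of length at least $1/(256b^2)$ above level $-w$.
\item \label{item:chainbars}
For $w\geq6$, there is a symmetric irreducible transition matrix $P$
on $n=2^{w+1}$ states such that, for $Q=P(1)$ and uniform
$c\in\Delta_n^+$, the potential has at least $2^{w^2/4}$ bars of
length at least $1/2000$ above level $-81w$.
\item \label{item:highdegree}
For $L=2^{1+w/2}$ and $B=bL$, there is a normalized gauge of width $B$
whose potential has a bar of positive length above $-L$ in degree at
least $3BL/16-2$.
\end{enumerate}
\end{thm}

The bars in the first two items have degree zero, and a model has at
least as many vertices as there are such bars of length greater than
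$2\epsilon$. For $b\leq2^w$ we may take $B=40bw$, $L=w$ and
$\epsilon=1/(600b^2)$ in item \ref{item:manybars}. Every model then
has size at least $2^{BL/160}$, while Theorem \ref{thm:main} gives
$\exp(CBL\log B)$. Taking $w=2$ and $b$ large instead gives $2^{n/4}$
bars of length at least $1/(16n^2)$ above level $-2$, so that some
hypothesis such as bounded width or transitivity is necessary. Item
\ref{item:chainbars} gives the lower bound $n^{\Omega(\log n)}$ for
reversible chains. Item \ref{item:highdegree} shows that the degree
bound $BL$ is sharp up to a constant factor.

\subsection{Many components}

Let $\alpha=\beta$ be uniform on $n$ points. For any real matrix $W$,
write $\Psi_W$ for \eqref{eq:Psi} with $W$ in place of $E$. The
following lemma shows that suitable blocks of zeros in $W$ are
surrounded by barriers.

\begin{lemma}
\label{lem:barrier}
Let $|W_{ij}|\leq\Lambda$ and $0<r\leq1$. Let $I$ and $I'$ be nonempty
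sets of rows and of columns, of equal size, with $W=0$ on
$I\times I'$. Suppose that each row outside $I$ has mean at least
$4r\Lambda$ over $I'$, that each column outside $I'$ has mean at least
$4r\Lambda$ over $I$, and that
\[
\delta:=\frac{n}{|I|}e^{-2r\Lambda}\leq\frac{r^2}{100}.
\]
Let $u^*,p^*$ be uniform on $I,I'$. Then
$\Psi_W(u,p)\leq\Psi_W(u^*,p^*)-r^2/4$ whenever
$\max(\norm{u-u^*},\norm{p-p^*})=r$.
\end{lemma}

\begin{proof}
Let $x,y\leq r$ be the masses of $u$ and $p$ outside $I$ and $I'$. For
$i\notin I$ we have $\sum_{j\in I'}W_{ij}p_j\geq3r\Lambda$, and
similarly for columns. Hence
\[
u^{\top}Wp\geq3r\Lambda(x+y)-\Lambda xy\geq2r\Lambda(x+y).
\]
Let $u'$ be proportional to $1$ on $I$ and to $e^{-2r\Lambda}$
elsewhere, so that $\norm{u'-u^*}\leq2\delta$. By \eqref{eq:gibbs} and
Pinsker's inequality,
\[
\kl{u}{\alpha}+2r\Lambda x\geq\log(n/|I|)-\delta+\norm{u-u'}^2/2.
\]
Add the corresponding inequality for $p$. Since
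$\Psi_W(u^*,p^*)=-2\log(n/|I|)$, we get
\[
\Psi_W(u^*,p^*)-\Psi_W(u,p)\geq(r-2\delta)^2/2-2\delta\geq r^2/4.
\qedhere
\]
\end{proof}

Our blocks of zeros are pairs of annihilating subspaces, the analogs
over $\mathbb F_2$ of the extremal cases in the discrete uncertainty
principle \cite{DS}. There are at least $2^{w^2/4}$ subspaces of
$\mathbb F_2^w$ of dimension $w/2$, as one sees by counting graphs of
linear maps.

To prove item \ref{item:manybars}, index the rows and columns by pairs
$(k,x)$ with $1\leq k\leq b$ and $x\in\mathbb F_2^w$. Let
$E_{(k,x),(l,y)}$ equal $B$ if $k=l$ and $x\cdot y=1$, and zero
otherwise. Together with $Z=1$, this determines $(Q,c)$ through
\eqref{eq:gauge}. For subspaces $S_1,\ldots,S_b$ of dimension $w/2$,
let
\[
I=\{(k,x):x\in S_k\},\qquad I'=\{(k,y):y\in S_k^\perp\}.
\]
Each row outside $I$ has mean $B/(2b)$ over $I'$, and likewise for
columns. Lemma \ref{lem:barrier} applies with $\Lambda=B$ and
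$r=1/(8b)$, because
\[
\delta=2^{w/2}e^{-B/(4b)}\leq e^{-9}b^{-2}\leq r^2/100.
\]
All the resulting pairs $(u^*,p^*)$ lie at level $a_0=-w\log2$.
Different choices of subspaces give distributions $u^*$ at distance at
least $1/b>r$, so a path between two of the pairs must cross a
barrier. The pairs therefore lie in different path components of
$\FF(a)$ for $a_0-r^2/4<a\leq a_0$. There are at least $2^{bw^2/4}$ of
them, and $a_0-r^2/4>-w$. Item \ref{item:manybars} follows by Lemma
\ref{lem:basic}. \qed

\subsection{A reversible chain}

For item \ref{item:chainbars}, take the states
$\{0,1\}\times\mathbb F_2^w$ and put $B=40w$. Define a symmetric
matrix $W$ as follows. Between $(0,x)$ and $(1,y)$ it equals $B$ if
$x\cdot y=1$, and zero otherwise. Between distinct states on the same
side it equals $B$, and on the diagonal it equals $-2B$. Let
$P_{ij}=\exp(-2B-W_{ij})$ for $i\neq j$, and choose the diagonal to
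make $P$ stochastic.

The absolute row sums of $P-\Id$ are at most $2ne^{-2B}\leq1$. The
exponential series then gives $|q_{ij}-P_{ij}|\leq4n^2e^{-4B}$ for
$Q=P(1)$. Off the diagonal $P_{ij}\geq e^{-3B}$, and on it
$|P_{ii}-1|\leq ne^{-2B}$. Since $w\geq6$, it follows that
\[
|\log q_{ij}+2B+W_{ij}|\leq10^{-4}\qquad\mbox{for all }i,j.
\]
So $\psi(p)$ is within $10^{-4}$ of $\log n-2B+\max_u\Psi_W(u,p)$.

For a subspace $S$ of dimension $w/2$, let $I=\{0\}\times S$ and
$I'=\{1\}\times S^\perp$. A row $(0,x)$ outside $I$ has mean $B/2$
over $I'$, and a row $(1,y)$ has mean at least
$B-3B\,2^{-w/2}\geq B/2$. The columns behave in the same way. Lemma
\ref{lem:barrier} applies with $\Lambda=2B$, $r=1/16$ and
$\delta=2^{1+w/2}e^{-10w}$. Adding a constant to $W$ only shifts
$\Psi_W$, so Lemma \ref{lem:basic} applies as well. As before, the
function $\log n-2B+\max_u\Psi_W$ has at least $2^{w^2/4}$ bars which
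contain an interval of length $1/1024$ with upper end $-80w-\log2$. A
uniform perturbation of size $10^{-4}$ leaves these bars longer than
$1/2000$ above level $-81w$. \qed

\subsection{Homology in high degree}

For item \ref{item:highdegree}, use the matrix $E$ from item
\ref{item:manybars}, with the rows and columns $(k,0)$ deleted and
with $B=bL$. Then $n=b(2^w-1)\geq3BL/16$. Take $\alpha=\beta$ uniform.
Within a block, each row has $2^{w-1}$ nonzero entries, and two
distinct rows have $2^{w-2}$ in common. So $E$ is symmetric with
constant row sums, and $E^2-2^{w-2}B^2\Id$ is positive semi-definite.

It follows that $U(\beta)=\alpha$, and that $\beta$ is a critical
point of $\psi$ with value $-2^{w-1}B/n>-L$. The matrix $E$ preserves
vectors with mean zero, and
\[
\frac{2^{w-2}B^2}{n^2}=\frac{4^w}{(2^w-1)^2}>1.
\]
Hence the Hessian \eqref{eq:hessian} at $\beta$ is positive definite.
A small $(n-2)$-sphere about $\beta$ therefore lies in $\PP(a)$ for
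all $a$ slightly greater than $\psi(\beta)$. It is not a boundary in
$\PP(a)$, because it is not one in $\Delta_n^+\setminus\{\beta\}$.
This gives a bar in degree $n-2$, and completes the proof of Theorem
\ref{thm:lower}. \qed

\subsection{A single application of the transport map}
\label{sec:onestep}

The last example shows why we iterate. Let $n$ be even, let
$\alpha=\beta$ be uniform, and let $E=\Id$, so that $B=1$. For a
vector $\xi\in\{\pm1\}^n$ with sum zero, the distribution
$p_j=(1+\xi_j/2)/n$ belongs to $\PP(-1)$. By \eqref{eq:UV},
\[
T(p)_j=\frac{1+s\xi_j}{n},\qquad
s=\tanh\Big(\frac1n\tanh\frac1{2n}\Big)\geq\frac1{4n^2}.
\]
So $T(\PP(-1))\subset\QQ(-1)$ contains $\binom{n}{n/2}$ points at
pairwise distance at least $n^{-3}$. Even for $B=L=1$, then, no
polynomial in $1/\epsilon$ bounds the $\epsilon$-covering number of
the shape uniformly in $n$. Item \ref{item:cover} of Theorem
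\ref{thm:main} gives such a bound after $O(\log(1/\epsilon))$
applications of $T$.

\begin{thebibliography}{99}

\bibitem{CC23}
E.~Carlsson and J.~Carlsson.
Alpha shapes in kernel density estimation.
arXiv:2303.12213.

\bibitem{CC26}
E.~Carlsson and J.~Carlsson.
Transport based embeddings with topological guarantees.
arXiv:2608.23762, 2026.

\bibitem{CdSGO}
F.~Chazal, V.~de Silva, M.~Glisse, and S.~Oudot.
\emph{The Structure and Stability of Persistence Modules}.
Springer, 2016.

\bibitem{CGOS}
F.~Chazal, L.~Guibas, S.~Oudot, and P.~Skraba.
Scalar field analysis over point cloud data.
\emph{Discrete Comput. Geom.} 46, 2011.

\bibitem{CKR}
A.~Choudhary, M.~Kerber, and S.~Raghvendra.
Polynomial-sized topological approximations using the permutahedron.
arXiv:1601.02732.

\bibitem{CEHM}
D.~Cohen-Steiner, H.~Edelsbrunner, J.~Harer, and D.~Morozov.
Persistent homology for kernels, images, and cokernels.
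In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2009.

\bibitem{CS}
T.~Coulhon and A.~Sikora.
Gaussian heat kernel upper bounds via the Phragm\'en-Lindel\"of theorem.
\emph{Proc. London Math. Soc.} 96, 2008.

\bibitem{CT}
T.~Cover and J.~Thomas.
\emph{Elements of Information Theory}, second edition.
Wiley, 2006.

\bibitem{Davies}
E.~B. Davies.
Non-Gaussian aspects of heat kernel behaviour.
\emph{J. London Math. Soc.} 55, 1997.

\bibitem{DS}
D.~Donoho and P.~Stark.
Uncertainty principles and signal recovery.
\emph{SIAM J. Appl. Math.} 49, 1989.

\bibitem{DGR}
A.~Doucet, S.~Godsill, and C.~Robert.
Marginal maximum a posteriori estimation using Markov chain Monte Carlo.
\emph{Stat. Comput.} 12, 2002.

\bibitem{EFNT}
A.~Eden, C.~Foias, B.~Nicolaenko, and R.~Temam.
\emph{Exponential Attractors for Dissipative Evolution Equations}.
Wiley and Masson, 1994.

\bibitem{JKM}
V.~Jain, F.~Koehler, and E.~Mossel.
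The vertex sample complexity of free energy is polynomial.
arXiv:1802.06129.

\bibitem{LS}
N.~Linial and M.~Saks.
Low diameter graph decompositions.
\emph{Combinatorica} 13, 1993.

\bibitem{LMM}
R.~Lipton, E.~Markakis, and A.~Mehta.
Playing large games using simple strategies.
In \emph{Proc. ACM Conference on Electronic Commerce}, 2003.

\bibitem{Milnor}
J.~Milnor.
\emph{Morse Theory}.
Princeton University Press, 1963.

\bibitem{PWZ}
J.~Phillips, B.~Wang, and Y.~Zheng.
Geometric inference on kernel density estimates.
arXiv:1307.7760.

\bibitem{Pisier}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique,
1980--1981.

\bibitem{Ransford}
T.~Ransford.
\emph{Potential Theory in the Complex Plane}.
Cambridge University Press, 1995.

\end{thebibliography}

\end{document}
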